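# General Identifiability under Markov Equivalence: A Polynomial-Time Linear Criterion for Combining Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete identification algorithms are known for a single causal diagram with any collection of experiments, and for a Markov equivalence class of diagrams with a single distribution. We study the common generalization, whose input is a partial ancestral graph (PAG) and an arbitrary list of experiments. Here several experiments can jointly determine a factor that none of them determines alone. We reduce the problem to linear systems whose solutions are the exponents of an identification formula, and we solve these systems in polynomial time. The resulting algorithm is always sound. It finds a formula whenever a differentiable one exists, for all joint effects under arbitrary experiments and for all effects when the intervention targets are closed under subsets. For z-identifiability it is complete with no restriction on the formula. This contains the completeness theorem for observational data as a special case. Without differentiability, we characterize identifiability for targets closed under subsets and prove that the general problem is coNP-hard.

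## 1 INTRODUCTION

An investigator who wants to predict the result of an intervention usually faces two limitations. The experiments at hand manipulated other variables than those of interest, and the causal structure of the system is only partly known. Each limitation has been studied at length on its own.

When the causal diagram is known, the c-component decomposition of Tian (2002) solves identification from observational data (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Bareinboim and Pearl (2012) added experiments on all subsets of a controllable set, a problem called *z-identifiability*. Lee et al. (2019) and Kivva et al. (2022) settled *general identifiability*, where the list of experiments is arbitrary.

When only conditional independences are known, the candidate diagrams form a Markov equivalence class, represented by a PAG. Jaber, Zhang and Bareinboim (2018) introduced the algorithm IDP for this setting and proved it sound and stronger than adjustment. A later version is complete (Jaber et al., 2019). It has been extended to conditional effects (Jaber et al., 2022), selection bias (Chen and Mooij, 2026) and counterfactuals (Park and Lee, 2026). Each of these algorithms computes its answer from one input distribution.

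A new phenomenon appears when the two limitations meet. In a known diagram, each c-factor of an identifiable query comes from a single experiment. In a PAG, the right experiment may depend on the unknown diagram. Let $Y$ be joined by circle edges to three nonadjacent treatments $X_1,X_2,X_3$, and suppose that we have observations and the three pairwise experiments. None of the four distributions determines the joint effect, yet in every diagram of the class

$$P_{x_1,x_2,x_3}(y)=\sqrt{\frac{P_{x_1,x_2}(y,x_3)\,P_{x_1,x_3}(y,x_2)\,P_{x_2,x_3}(y,x_1)}{P(y,x_1,x_2,x_3)}}. \tag{1}$$

We determine when such combinations exist. Our contributions are the following.

1. We describe the sets that form hedges in some diagram of an equivalence class, and derive from them a linear criterion for identification from arbitrary experiments.
2. We give a sound polynomial-time algorithm, **gIDP**. It is complete for differentiable formulas on all *regular* instances. These include every joint effect under any list of experiments, and every effect when the targets are closed under subsets. On regular instances whose targets are closed under unions, and in particular for z-identifiability, it is complete outright.
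3. Without differentiability, we give an exact criterion for targets closed under subsets, and we prove coNP-hardness for arbitrary lists, already for joint effects.

## 2 PRELIMINARIES

Outside queries and examples, lowercase letters are nodes and capitals are sets of nodes. We write $\sum_S$ for summation over the values of $S$, and $G_S$ for an induced subgraph. A nonempty set is *connected* if its induced subgraph is connected by bidirected edges.

**Structural Causal Models.** Models are recursive, with independent exogenous variables, finite observed domains, a positive distribution $P(V)$ and no selection bias. A *diagram* $G$ is an acyclic graph on $V$ with directed and bidirected edges. A *model for* $G$ is one whose diagram is a subgraph of $G$. The table $Q[A]$ is the distribution of $A$ under intervention on $V\setminus A$, regarded as a function of all variables. It is positive, since $Q[A]\ge P(V)$.

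A *design* is a list $\mathcal Z$ of intervention targets. Its *data* are the tables $Q[A]$ for $A\in\mathcal A=\{V\setminus Z:Z\in\mathcal Z\}$. The query is $P_x(y)$, where $X$ and $Y\neq\emptyset$ are disjoint. It is a *joint effect* if $Y=V\setminus X$.

**Ancestral Graphs.** A path is *inducing* if each interior node is a collider and an ancestor of an endpoint. The maximal ancestral graph (MAG) of a diagram joins the pairs linked by inducing paths and orients them by ancestry. A PAG $\mathcal P$ shows the marks shared by a class of Markov equivalent MAGs. We write $[\mathcal P]$ for the set of diagrams whose MAG is in that class.

An orientation of an undirected graph is *perfect* if it is acyclic and the parents of each node form a clique. A *completion* of $\mathcal P$ turns every $\circ\!\!\to$ into $\to$ and orients the circle edges $\circ\!\!-\!\!\circ$ perfectly. We use four known facts.

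- **(F1)** A diagram and its MAG have the same m-separations. Two nonadjacent nodes of a MAG are m-separated by the set of their other ancestors (Richardson and Spirtes, 2002).
- **(F2)** If $a\,*\!\!\to b\,\circ\!\!-\!\!\circ\,c$ in $\mathcal P$, then $a\,*\!\!\to c$, where $*$ is any mark (Zhang, 2006, Lemma 3.3.1).
- **(F3)** The circle edges form a chordal graph, and every completion is a MAG of the class (Zhang, 2008b, Lemma 4.1 and Theorem 2).
- **(F4)** For each MAG of the class, some MAG of the class retains its directed edges and has only the bidirected edges of $\mathcal P$ (Zhang and Spirtes, 2005, Proposition 2). The latter is a completion, since unshielded colliders are invariant.

**Graphical Notions.** The edges $\to$ and $\circ\!\!\to$ of $\mathcal P$ are *firm*. We write $\mathrm{Pa}$ for firm parents, $\mathrm{Sp}$ for spouses (bidirected neighbours) in $\mathcal P$, and $\mathrm{pa}$ for parents in a diagram or completion. A node is a *possible ancestor* of $w$ if it reaches $w$ by circle edges and forward firm edges. Ancestors and possible ancestors include the node itself. A *bucket* is a component of the graph of circle edges.

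Buckets can be oriented independently. Any clique of a bucket, in any order, can be placed first in a perfect orientation, by maximum cardinality search (Tarjan and Yannakakis, 1984). In a perfect orientation, a chordless path whose first edge points forward is directed.

A walk between distinct nodes whose interior positions are all colliders contains a path of the same kind, obtained by deleting loops.

**Identification Given a Causal DAG.** The table $Q[A]$ depends only on the values of $A\cup\mathrm{pa}(A)$. It is the product of the tables of the maximal connected subsets of $A$. If $v\in A$ has no child in $A$, then $\sum_vQ[A]=Q[A\setminus v]$ (Tian, 2002, Lemmas 10 and 11).

## 3 EXPERIMENTS IN A SINGLE DAG

We first put the single-diagram theory in an additive form, which will allow us to compare diagrams.

**Lemma 1.** *In a model for $G$ there are functions $\lambda_T$, depending only on the values of $T\cup\mathrm{pa}(T)$, such that for all $A$*

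$$\log Q[A]=\sum_{T\subseteq A,\ T\text{ connected in }G}\lambda_T .$$

*Proof.* Put $\lambda_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\log Q[U]$ and apply Möbius inversion. If $T$ splits into nonempty sets $T_1,T_2$ with no bidirected edge between them, then $\log Q[U]=\log Q[U\cap T_1]+\log Q[U\cap T_2]$. Hence $\lambda_T=0$. ∎

**Definition 1 (Rooted Set).** For $K\ne\emptyset$, let $\mathcal T_G(K)$ be the family of sets $T\supseteq K$ that are connected in $G$ and in which every node of $T\setminus K$ has a child in $T$.

This family is closed under unions. For connected $K$, its members other than $K$ are the node sets of the hedges for $Q[K]$. The next lemma shows that each member can be perturbed separately. It adapts the parity construction of Shpitser and Pearl (2006).

A *route* for $K$ is a directed forest on a set $J$ with $K\cup Y\subseteq J\subseteq V\setminus X$, in which the nodes of $Y$ have no outgoing edge and all other nodes have exactly one.

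**Lemma 2.** *Fix $K$, a route for $K$, and a nonempty family $\mathcal T$ of supersets of $K$. There are finite domains, positive tables $Q_0[A]$, a $\pm1$-valued function $\chi$ and a linear functional $\ell$ with the following properties. First, $\chi$ has mean zero under $Q_0[A]$ whenever $A\supseteq K$. Second, let $G$ contain the route, and let*

$$f(A)=\sum_{T\in\mathcal T\cap\mathcal T_G(K)}\varepsilon_T\,\mathbf 1(T\subseteq A)$$

*with sufficiently small real $\varepsilon_T$. Then some model for $G$ satisfies*

$$Q[A]=Q_0[A]\,(1+f(A)\chi)\ \text{ for all }A,\qquad \ell(P_x(Y))=f(V\setminus X).$$

*Proof.* Let $r=|\mathcal T|$. Independently for each $T\in\mathcal T$, every node $t$ computes a sign $s_t^T$. This is private uniform noise unless $t\in T\in\mathcal T_G(K)$.

For $T\in\mathcal T_G(K)$, put independent uniform signs on the edges of a bidirected spanning tree of $G_T$. Let $\eta_t$ be the product of the signs at $t$, multiplied at one fixed node by a private sign of mean $r^{|K|}\varepsilon_T$. Each node of $T\setminus K$ selects a child in $T$. Set $s_t^T=\eta_t\prod_{p\text{ selects }t}s_p^T$.

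The vector $\eta$ has density $1+r^{|K|}\varepsilon_T\prod_t\eta_t$ relative to the uniform law, so each proper subvector is uniform. The map from $\eta$ to $s^T$ is triangular and invertible, and $\prod_t\eta_t=\prod_{k\in K}s_k^T$. Under intervention on $V\setminus A$, the signs $(s_t^T)_{t\in A}$ therefore have density

$$1+r^{|K|}\varepsilon_T\mathbf 1(T\subseteq A)\prod_{k\in K}s^T_k.$$

The observed value of a node outside $K$ includes all its signs. These are the only signs that other nodes have read so far. A node of $K$ privately draws $T\in\mathcal T$ uniformly and displays the single sign $s_k^T$. Let $\chi$ be the product of the signs displayed by $K$. Given the draws, the displayed signs are uniform unless all nodes of $K$ drew the same $T\subseteq A$. Averaging over the draws gives the density $1+f(A)\chi$.

Finally, each node of $J$ displays a relay sign. It is the product of the relay signs of its parents in the route, a private sign of mean $1/2$, and, for a node of $K$, its displayed sign. Let $Q_0[A]$ be the uniform law of the earlier signs times the relay kernels of $A\cap J$. Under $do(x)$, the product of the relay signs of $Y$ equals $\chi$ times all the private relay signs. Its mean is $2^{-|J|}f(V\setminus X)$. Take $\ell$ to be $2^{|J|}$ times this mean. ∎

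## 4 HEDGES IN AN EQUIVALENCE CLASS

This section describes the family

$$\mathcal T(K)=\bigcup_{G\in[\mathcal P]}\mathcal T_G(K).$$

We begin with standard properties of buckets (compare Jaber et al., 2018).

**Lemma 3.**

*(a) The nodes of a bucket have the same firm parents and the same spouses, all outside the bucket.*

*(b) If $u$ is a possible ancestor of $w$ in $\mathcal P_S$, then $u$ reaches $w$ within $S$ by a circle path followed by a directed path of firm edges. Either may be empty.*

*(c) The buckets can be ordered so that all firm edges point forward. No spouse of a node is a possible ancestor of it.*

*Proof.* (a) By (F2), a node with an arrowhead into one member of a bucket has an arrowhead into every member, so it lies outside the bucket. Suppose it is a firm parent of a member $b$ and a spouse of a member $b'$. In a completion that places $b$ first, a shortest circle path from $b$ to $b'$ is directed. The node is then an ancestor of its spouse, which is impossible in a MAG.

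(b) Keep the first maximal circle segment of the path and the last node of each later segment. By (a), the kept nodes are joined by firm edges.

(c) By (a) and (b), a violation would give every completion a directed cycle or a node that is an ancestor of its spouse. ∎

**Definition 2 (Block).** The *pieces* of a set $S$ are its nonempty intersections with buckets. A *confounded block* of $S$ is a maximal connected set of $\mathcal P_S$ with at least two nodes. A *free block* is a piece with no spouse in $S$.

By Lemma 3(a), the blocks partition $S$ and are unions of pieces. Moreover, a subset of a confounded block that meets all its pieces is connected and has at least two nodes.

Let $t\to s$ be an edge of a completion $M$, and let $C(t,s)$ be the maximal connected subset of $\mathrm{pa}(s)$ containing $t$. The edge is *invisible* if every node with an edge into $C(t,s)$ is a parent or spouse of $s$. This restates the graphical definition of Zhang (2008a). Invisibility depends on $M$ only through $\mathrm{pa}(t)$, as follows.

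**Lemma 4.** *Let $t\to s$ in $M$, with $t$ in bucket $B$ and $s$ in bucket $B'$.*

*(a) If $B=B'$, the edge is invisible if and only if all of $\mathrm{pa}(t)\cap B$ is adjacent to $s$.*

*(b) If $B\ne B'$, the edge is invisible if and only if $\mathrm{pa}(t)\cap B\subseteq\mathrm{Pa}(B')$ and a further condition holds. That condition depends only on $\mathcal P,B,B'$ and can be checked in polynomial time.*

*Proof.* (a) The nodes $t$ and $s$ share their spouses and firm parents. Thus $C(t,s)=\{t\}$, and only the parents of $t$ in $B$ need checking. Such a parent is a parent of $s$ exactly when it is adjacent to $s$.

(b) No node of $B'$ has an edge into $\mathrm{Pa}(B')$. Hence $C=C(t,s)$ is a maximal connected subset of $\mathrm{Pa}(B')$. Invisibility says that all nodes with an edge into $C$ lie in $N=\mathrm{Pa}(B')\cup\mathrm{Sp}(B')$. Note that $B\cap\mathrm{Sp}(B')=\emptyset$. The further condition is

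$$\mathrm{Pa}(C)\cup\mathrm{Sp}(C)\subseteq N.$$

If $B$ has no spouse in $\mathrm{Pa}(B')$, then $C=\{t\}$ and the claim follows from Lemma 3(a). Otherwise $C$ is the same for all $t\in B\cap\mathrm{Pa}(B')$, and each bucket meeting $C$ lies in $\mathrm{Sp}(C)$. The further condition is then equivalent to invisibility, and it implies $B\subseteq\mathrm{Pa}(B')$. ∎

**Definition 3 (Closed Extension).** An *extension* of a completion $M$ is a diagram $G$ obtained by adding bidirected edges to $M$ without creating an inducing path between nodes nonadjacent in $M$. Each added edge is parallel to a directed edge $t\to s$. We call this pair a *bow* and write $t\Rightarrow s$. The extension is *closed* if, for every bow $t\Rightarrow s$, each parent of $t$ is a parent of $s$, and each $G$-spouse of $t$ other than $s$ is a $G$-spouse of $s$.

An extension of $M$ has MAG $M$, so it belongs to $[\mathcal P]$. The unqualified word "spouse" continues to refer to $\mathcal P$. Zhang (2008a) showed that a single invisible edge can be confounded. Part (c) below is the simultaneous version that we need.

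**Proposition 1.**

*(a) Every diagram of $[\mathcal P]$ is a subgraph of a closed extension of some completion.*

*(b) In a closed extension of $M$, the directed edge of each bow is invisible in $M$.*

*(c) For every completion $M$ and set $H$, some closed extension $G$ of $M$ gives a $G$-spouse in $H$ to every node outside $H$ that has an invisible edge into $H$.*

*Proof.* We first show that an extension is closed if it is maximal among those whose bows all end in a given set $H$. Let $t\Rightarrow s$. If $r\to t$, the path $r\to t\leftrightarrow s$ is inducing, so $r\to s$.

If $r\leftrightarrow t$ and $r\ne s$, adding $r\leftrightarrow s$ gives an extension, because an inducing path can replace this edge by $r\leftrightarrow t\leftrightarrow s$. A new bow would end in $s$ or in $r$. In the second case $t$ is an ancestor of $r$, so $t\Rightarrow r$ and $r\in H$. By maximality, $r\leftrightarrow s$ is already present.

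(a) Given $G$, apply (F4) to its MAG to obtain $M$. Every directed edge of $G$ is in $M$. Suppose that $G\cup M$ has an inducing path between nodes $a,b$ nonadjacent in $M$. Replace each edge of $M$ on it by an inducing path of $G$.

This preserves arrowheads. Indeed, an inducing path that leaves an endpoint by a tail makes it an ancestor of the other endpoint, in $G$ and hence in $M$. We obtain a collider walk, and so a collider path, in $G$ from $a$ to $b$ through $M$-ancestors of $\{a,b\}$. This contradicts (F1). Thus $G\cup M$ is an extension, and we enlarge it to a maximal one.

(b) Let $t\Rightarrow s$. Applying closedness along bidirected paths gives $c\Rightarrow s$ for all $c\in C(t,s)$. A parent of such a $c$ is a parent of $s$. A spouse of $c$ is adjacent to $s$, and it is not a child of $s$ because $M$ is ancestral.

(c) Let $G$ be maximal among the extensions whose bows end in $H$. Suppose that $t\notin H$ has an invisible edge into $s\in H$ but no $G$-spouse in $H$. Let $C=C(t,s)$, and let $C'$ consist of $C$ and the nodes with a bow into $C$.

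We claim that every $G$-spouse $r$ of a node $c\in C$ lies in $C'\cup\mathrm{Sp}(s)$. If $r\Rightarrow c$, this is immediate. If $r\in\mathrm{Sp}(C)$, it follows from invisibility. If $c\Rightarrow r$, then $r\in H$. Follow a bidirected path of $M_C$ from $c$ to $t$, and let $c'$ be its first node without a bow into $r$. By closedness, $c'$ is a $G$-spouse of $r$. It is not a child of $r$, since its predecessor on the path would then be an ancestor of its spouse. So $r\in\mathrm{Sp}(c')$, and the previous case applies.

By closedness the claim extends to all $c\in C'$. Also, $C'$ and its parents lie in $\mathrm{pa}(s)$.

Now add $c\leftrightarrow s$ for all $c\in C'$, and suppose that an inducing path joins two nonadjacent nodes. Take a shortest one. If it contains a new edge $c\leftrightarrow s$ with $c$ interior, the segment $r\to c\leftrightarrow s$ or $r\leftrightarrow c\leftrightarrow s$ can be shortened to $r\to s$ or $r\leftrightarrow s$. So $c$ is an endpoint for each new edge on the path. Replacing these edges by $c\to s$ gives an inducing path in $G$, which is impossible. We have therefore found a larger extension, contradicting maximality. ∎

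In a closed extension, the *core* of a set $T$ consists of its nodes that have no bow into $T$.

**Lemma 5.** *In a closed extension $G$, each node of $T$ outside its core has a bow into the core. If $T$ is connected in $G$, its core is connected in $\mathcal P$.*

*Proof.* Closedness makes $\Rightarrow$ transitive. So for each $t\in T$ there is a core node $\pi(t)$ with $t=\pi(t)$ or $t\Rightarrow\pi(t)$. If $t\leftrightarrow r$ in $G_T$, two applications of closedness show that $\pi(t)$ and $\pi(r)$ are equal or are $G$-spouses. A bidirected edge within the core is not part of a bow, so it belongs to $\mathcal P$. ∎

Let $K$ be connected in $\mathcal P$, and let $A\supseteq K$. Write $h_M(A)$ for the largest member of $\mathcal T_M(K)$ contained in $A$, and put

$$\sigma_M(A)=h_M(A)\cup\{t\in A: t\text{ has an invisible edge into }h_M(A)\}.$$

The map $\sigma_M$ is monotone and idempotent, and $\sigma_M(A)\subseteq A$.

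**Proposition 2.** *A set $T\supseteq K$ belongs to $\mathcal T(K)$ if and only if $\sigma_M(T)=T$ for some completion $M$.*

*Proof.* **(if)** Apply Proposition 1(c) with $H=h_M(T)$.

**(only if)** By Proposition 1(a), $T\in\mathcal T_G(K)$ for a closed extension $G$ of some $M$. Let $H$ be the union of $K$ and the core of $T$. Both sets contain the sinks of $G_T$, so $H$ is connected in $M$. A node with a child $t\in T$ also has the child $\pi(t)\in H$. Hence $H\subseteq h_M(T)$. The other nodes of $T$ have bows, and so invisible edges, into $H$. ∎

If $K=\{v\}$, then $h_M(A)=\{v\}$, since no spouse of $v$ is its ancestor. Thus $\mathcal T(\{v\})$ is closed under deleting nodes other than $v$. The last two lemmas of this section treat singletons and larger sets separately.

**Lemma 6.** *Let $b,v$ lie in a bucket $B$, with $v=b$ or $v\to b$ in $M$. Let $T$ consist of $b$ and some nodes with invisible edges into $b$, and put $T'=T\cup\{v\}$. In some completion that places $T'\cap B$ first in $B$, every node of $T'\setminus v$ has an invisible edge into $v$. In particular, $T'\in\mathcal T(\{v\})$.*

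*Proof.* The set $T'\cap B$ consists of $b$ and parents of $b$, so it is a clique. Reorient $B$ with this clique first and $v$ last within it. Leave the other buckets unchanged. Lemma 4(a) applies to the nodes in $B$, and Lemma 4(b) to the others. ∎

For $|K|\ge2$, start from $S=A$. Alternately replace $S$ by its block containing $K$ and by the possible ancestors of $K$ in $\mathcal P_S$. Let $S_K(A)$ be the set at which this process stabilizes.

**Lemma 7.** *Let $|K|\ge2$ and $S=S_K(A)$. For every completion $M$, the set $h_M(A)$ consists of the ancestors of $K$ in $M_S$, and it meets every piece of $S$.*

*Proof.* Let $H$ be this set of ancestors. The set $h_M(A)$ survives each replacement, so it lies in $H$. By Lemma 3(b), $H$ meets every piece of the confounded block $S$. Thus $H$ is connected and belongs to $\mathcal T_M(K)$. ∎

## 5 GENERAL IDENTIFICATION IN PAGS

**Definition 4 (Identifiability).** The query is *identifiable* from $(\mathcal P,\mathcal Z)$ if, for each choice of finite domains, one function of the data returns $P_x(y)$ in every model for every diagram of $[\mathcal P]$. It is *smoothly identifiable* if this function can be taken differentiable on the set of all lists of positive tables.

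Every expression built from the tables by sums, products, quotients and real powers is differentiable. This covers all expressions obtained by the do-calculus.

Let $D$ be the set of possible ancestors of $Y$ in $\mathcal P_{V\setminus X}$, and let

$$E=Y\cup(D\cap\mathrm{Pa}(D)).$$

By Lemma 3(b), each node of $D$ is joined to $E$ by a circle path in $D$.

**Definition 5 (Anchor).** The *anchors* of the query are the sets $F\cap E$, for $F$ a confounded block of $D$, and the singletons $\{v\}$, for $v$ in a free block of $D$.

Anchors of the first kind are connected and have at least two nodes. To each anchor $K$ we attach a linear system, with one unknown $c_A$ for each $A\in\mathcal A$ containing $K$:

$$\sum_{A\in\mathcal A,\ A\supseteq T}c_A=\mathbf 1(T\subseteq D)\qquad\text{for all }T\in\mathcal T(K). \tag{2}$$

**Definition 6 (Regular Instance).** An instance is *regular* if $Z\setminus F\in\mathcal Z$ whenever $Z\in\mathcal Z$ and $F$ is a free block of $D$ not contained in $E$.

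Each of the following conditions implies regularity:

- $Y=D$, as for every joint effect;
- $\mathcal Z$ is closed under subsets;
- no experiment intervenes on $D$;
- $\mathcal P_D$ has no circle edge.

**Theorem 1.** *On a regular instance, $P_x(y)$ is smoothly identifiable if and only if system (2) is solvable for every anchor. If $\mathcal Z$ is also closed under unions, the same condition is necessary and sufficient for identifiability.*

Sufficiency is proved by an algorithm, which does not need regularity.

### 5.1 THE ALGORITHM

By Proposition 1(a), any model under consideration is a model for a closed extension $G$ of a completion $M$. Fix these. For $S\subseteq A$, define $R(S\mid A)$ by

$$\log R(S\mid A)=\sum\{\lambda_T:\ T\subseteq A\text{ is connected in }G\text{ and its core lies in }S\}.$$

Lemmas 1 and 5 and closedness give three properties.

- **(R1)** $R(A\mid A)=Q[A]$ and $R(\emptyset\mid A)=1$.
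- **(R2)** $R(S\cup S'\mid A)=R(S\mid A)R(S'\mid A)$ if $S,S'$ are disjoint and no bidirected edge of $\mathcal P$ joins them.
- **(R3)** $R(S\mid A)$ is a function of the values of $S\cup\mathrm{pa}(S)$. It depends on $A$ only through the nodes of $A$ that have a bow into $S$.

Call $S$ *reachable* from $A$ if it is obtained from $A$ by repeatedly passing to a block, or to a subset closed under possible ancestors in the current induced subgraph. The next lemma extends the bucket formula of Jaber et al. (2018, Theorem 1).

**Lemma 8.** *Let $S$ be reachable from $A$. If $S'\subseteq S$ is closed under parents in $M_S$, then*

$$\sum_{S\setminus S'}R(S\mid A)=R(S'\mid A). \tag{3}$$

*Moreover, $R(S\mid A)$ is obtained from $Q[A]$ by sums, products and quotients that do not depend on $G$.*

*Proof.* Call the pair $(S,A)$ *detached* if no node of $A\setminus S$ has both a bow into $S$ and a spouse in $S$. The pair $(A,A)$ is detached. Both steps preserve this property: one discards only nodes with no spouse in the new set, and the other only nodes with no child in it.

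Let $(S,A)$ be detached, and let $v\in S$ have no child in $S$. Let $L$ be the set of nodes of $A\setminus S$ with a bow into $S$, and put $A'=S\cup L$. By (R1) and (R2),

$$Q[A']=R(S\mid A')\,R(L\mid A').$$

The same holds with $v$ deleted from $S$ and $A'$. The node $v$ has no child in $L$, since $v\to t\Rightarrow s$ implies $v\to s$. So $R(L\mid A')$ does not depend on the value of $v$ and equals $R(L\mid A'\setminus v)$. Now $\sum_vQ[A']=Q[A'\setminus v]$ and (R3) give

$$\sum_vR(S\mid A)=R(S\setminus v\mid A\setminus v).$$

The pair $(S\setminus v,A\setminus v)$ is again detached. Remove the nodes of $S\setminus S'$ in reverse topological order. None is a parent of $S'$, so (R3) yields (3).

Equation (3) handles the passage to a subset closed under possible ancestors. For a block $F$ of $S$, list the pieces $S_1,\dots,S_k$ in the order of Lemma 3(c), and put $S^{(i)}=S_1\cup\dots\cup S_i$. Each $R(S^{(i)}\mid A)$ is given by (3). By (R2) and telescoping,

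$$R(F\mid A)=\prod_{i:\,S_i\subseteq F}\frac{R(S^{(i)}\mid A)}{R(S^{(i-1)}\mid A)}.\qquad∎$$

For an anchor $K\subseteq A$, define

$$m_K(A)=\begin{cases}\sum_{S_K(A)\setminus K}R(S_K(A)\mid A)&\text{if }|K|\ge2,\\[2pt] R(A\cap B\mid A)&\text{if }K=\{v\}\text{ and }B\text{ is the bucket of }v.\end{cases}$$

The set $S_K(A)$ is reachable by construction. So is $A\cap B$, because by Lemma 3(c) it is a free block of the set of its possible ancestors in $\mathcal P_A$. Lemma 8 therefore computes $m_K(A)$ from $Q[A]$.

> **Algorithm 1: gIDP$(x,y)$ given $\mathcal P$ and $\mathcal Z$**
>
> 1. Compute $D$, $E$, the blocks of $D$ and the anchors.
> 2. For each anchor $K$, solve (2). If there is no solution, return FAIL. Otherwise put $g_K=\prod_Am_K(A)^{c_A}$.
> 3. For each confounded block $F$, put $\Phi_F=g_{F\cap E}$.
> 4. For each free block $F=\{v_1,\dots,v_k\}$, put
> $$\Phi_F(\omega)\propto\prod_{i=1}^k\frac{g_{\{v_i\}}(\omega^i)}{g_{\{v_i\}}(\omega^{i-1})},$$
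> normalized over the values of $F$. Here $\omega^i$ is the assignment $\omega$ with $v_{i+1},\dots,v_k$ reset to fixed reference values.
> 5. Return $\sum_{W\setminus Y}\prod_F\Phi_F$, where $W$ is the union of the anchors. Variables outside $W\cup X$ are given arbitrary values.

Step 4 is the reconstruction of a distribution from its full conditionals due to Brook (1964).

**Theorem 2.** *Algorithm gIDP is sound for every PAG, design and query.*

*Proof.* **Confounded blocks.** Let $K=F\cap E$, let $A\supseteq K$ be any set, and put $H=h_M(A)$. Lemma 7 and (3) give

$$m_K(A)=\sum_{H\setminus K}R(H\mid A).$$

Let $A^*$ be the largest member of $\mathcal T_G(K)$ in $A$. It contains $H$ and all nodes of $A$ with a bow into $H$. Hence $h_M(A^*)=H$, and $m_K(A)=m_K(A^*)$ by (R3). Möbius inversion on the poset $\mathcal T_G(K)$ now gives functions $\mu_T$, independent of $A$, with

$$\log m_K(A)=\sum_{T\in\mathcal T_G(K)}\mathbf 1(T\subseteq A)\,\mu_T .$$

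The equations of (2) indexed by $\mathcal T_G(K)$ thus imply $g_K=m_K(D)$. Every node of $F$ has a circle path in $F$ to $K$, so $S_K(D)=F$. Therefore $\Phi_F=\sum_{F\setminus E}R(F\mid D)$.

**Free blocks.** Let $F=D\cap B$ and $v\in F$. Then

$$\log g_{\{v\}}-\log R(F\mid D)=\sum_T\Big(\sum_{A\supseteq T\cup\{v\}}c_A-\mathbf 1(T\cup\{v\}\subseteq D)\Big)\lambda_T,$$

where $T$ ranges over the sets connected in $G$ whose core lies in $B$. A bucket contains no bidirected edge of $\mathcal P$, so this core is a single node $b$. The other nodes of $T$ have bows, and hence invisible edges, into $b$.

If $\lambda_T$ depends on the value of $v$, then $v=b$ or $v\to b$. In that case $T\cup\{v\}\in\mathcal T(\{v\})$ by Lemma 6, and the coefficient of $\lambda_T$ vanishes. So $g_{\{v\}}/R(F\mid D)$ does not depend on the value of $v$.

The product in Step 4 therefore telescopes to $R(F\mid D)(\omega)/R(F\mid D)(\omega^0)$. Since $\sum_FR(F\mid D)=1$ by (3), we obtain $\Phi_F=R(F\mid D)$.

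**Assembly.** The set $D$ is closed under parents in $G_{V\setminus X}$. Hence

$$P_x(y)=\sum_{D\setminus Y}Q[D]=\sum_{D\setminus Y}\prod_FR(F\mid D).$$

A node of $F\setminus E$ has no child in $D\setminus F$, so by (R3) it occurs only in the factor of $F$. Summing these nodes out of each confounded block gives Step 5. ∎

### 5.2 COMPLETENESS

*Proof of Theorem 1.* **(if)** The output of gIDP is differentiable, and it is correct by Theorem 2.

**(only if)** Fix an anchor $K$. A set $T\in\mathcal T(K)$ avoids $X$ exactly when it lies in $D$, because each of its nodes has a directed path to $K$ within $T$. So $f(V\setminus X)=f(D)$ when Lemma 2 is applied with $\mathcal T=\mathcal T(K)$.

*Choice of a route.* Every piece of $D$ meets $E$, so each node of $E\setminus Y$ has a firm edge into $E$. Choose one such edge per node.

If $K\subseteq E$, these edges form a route contained in every extension. Put $\mathcal T'=\mathcal T(K)$.

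Otherwise $K=\{v\}$, where $v\in F\setminus E$ for a free block $F$. Add to the route a shortest circle path in $D$ from $v$ to $E$, directed away from $v$. Put $\mathcal T'=\{T\in\mathcal T(K):T\cap F=\{v\}\}$. For $T\in\mathcal T'$, take the completion given by Proposition 2 and Lemma 6 with $b=v$. The second node of the path is not in $T$, so the first edge points forward. The path is chordless and is therefore directed. Proposition 1(c) with $H=\{v\}$ gives an extension in which every node of $T\setminus v$ has a bow into $v$.

In both cases, each $T\in\mathcal T'$ belongs to $\mathcal T_G(K)$ for some $G\in[\mathcal P]$ that contains the fixed route.

*The equations indexed by $\mathcal T'$.* Let $\Psi$ be an identifying function on the domains of Lemma 2. For a small vector $e$ indexed by the sets $A\in\mathcal A$ containing $K$, put

$$\psi(e)=\ell\Big(\Psi\big((Q_0[A](1+e_A\chi))_{A\in\mathcal A}\big)\Big),$$

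with $e_A=0$ for the other sets. Let $a_T$ be the vector with entries $\mathbf 1(T\subseteq A)$. Lemma 2 gives

$$\psi(\varepsilon a_T)=\varepsilon\,\mathbf 1(T\subseteq D)\qquad\text{for }T\in\mathcal T'\text{ and small }\varepsilon. \tag{4}$$

If $\Psi$ is differentiable, then $c=\nabla\psi(0)$ solves the equations indexed by $\mathcal T'$. This is the classical linearization argument for identification (Rothenberg, 1971), used at a point shared by different diagrams.

Suppose instead that $\Psi$ is arbitrary and $\mathcal Z$ is closed under unions. If no member of $\mathcal A$ contains $T\in\mathcal T'$, then $a_T=0$. By (4) we get $T\not\subseteq D$, so the equation of $T$ holds.

Otherwise there is a least $A_T\in\mathcal A$ containing $T$, and it determines $a_T$. By (4), $\mathbf 1(T\subseteq D)=\varphi(A_T)$ for some function $\varphi$ on $\{A\in\mathcal A:A\supseteq K\}$. Möbius inversion on this poset gives $c$ with $\sum_{A\supseteq A'}c_A=\varphi(A')$ for all $A'$. This $c$ solves the equations indexed by $\mathcal T'$.

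*The remaining equations.* These arise only when $K=\{v\}\not\subseteq E$. Move each weight $c_A$ to the set $A\cup F$, which belongs to $\mathcal A$ by regularity. For $T\in\mathcal T(K)$, the set $T^\circ=(T\setminus F)\cup\{v\}$ belongs to $\mathcal T'$. We have $T\subseteq A\cup F$ exactly when $T^\circ\subseteq A$, and $T\subseteq D$ exactly when $T^\circ\subseteq D$. So the new weights solve all of (2). ∎

The family of all subsets of a set is closed under both subsets and unions. This gives the following result.

**Corollary 1.** *If $\mathcal Z$ consists of all subsets of a set $Z$, then for every PAG and query, gIDP succeeds if and only if the query is identifiable.*

### 5.3 RUNNING TIME

System (2) can have exponentially many equations. We compute a basis of its rows by recursion over cliques. The recursion resembles the clique picking of Wienöbst et al. (2021), with subspaces in place of counts.

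**Theorem 3.** *Algorithm gIDP can be implemented in time polynomial in $|V|$ and $|\mathcal Z|$, with its output written using shared subexpressions.*

*Proof.* Only the solution of (2) needs an argument. Fix $K$ and let $n=|V|$. Use one coordinate for each $A\in\mathcal A$ containing $K$, and one more for $A=D$. It suffices to find a basis of the span $U$ of the vectors $u_T=(\mathbf 1(T\subseteq A))_A$, for $T\in\mathcal T(K)$.

The *product* of subspaces will mean the span of their coordinatewise products. It distributes over sums. Sums and products are computed from bases by Gaussian elimination, keeping at most $|\mathcal Z|+1$ vectors with entries $0$ and $1$.

*Step 1: a product formula.* Let $w_t^M=(\mathbf 1(t\in\sigma_M(A)))_A$ and

$$U_M=\prod_{t\in V}\mathrm{span}(\mathbf 1,w_t^M).$$

If $\sigma_M(T)=T$, then $u_T=\prod_{t\in T}w_t^M\in U_M$. Conversely, every vector of $U_M$ is a function of $\sigma_M(A)$. By Möbius inversion on the fixed points of $\sigma_M$, it is a combination of such vectors $u_T$. Proposition 2 gives $U=\sum_MU_M$.

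*Step 2: $w_t^M$ is computable in polynomial time from $\mathrm{pa}(t)$.* For $|K|=1$ this is Lemma 4. Let $|K|\ge2$ and $S=S_K(A)$. By Lemma 7, $h_M(A)$ meets the same buckets as $S$. If the bucket of $t$ is not among them, Lemma 4(b) decides whether $t\in\sigma_M(A)$.

Otherwise $t$ has a spouse in $h_M(A)$. By maximality of $h_M(A)$, we then have $t\in\sigma_M(A)$ only if $t\in h_M(A)$. Call the nodes of $K\cup(S\cap\mathrm{Pa}(S))$ *exits*. They lie in $h_M(A)$ by Lemmas 3(a) and 7. So $t\in h_M(A)$ exactly when a circle path of $\mathcal P_S$ from $t$ to an exit is directed in $M$.

This holds exactly when some circle path of $\mathcal P_S$ from $t$ to an exit avoids $\mathrm{pa}(t)$. Indeed, a directed path avoids $\mathrm{pa}(t)$, and a shortest path avoiding $\mathrm{pa}(t)$ is chordless and starts forward. Graph search decides this condition.

*Step 3: generating the orientations of a bucket $B$.* A *part* is $B$ itself or a component of $B\setminus C$, for a maximal clique $C$ of $B$. A chordal graph has at most $n$ maximal cliques, so there are $O(n^2)$ parts. Let $N(I)$ be the set of neighbours of a part $I$ in $B\setminus I$.

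To process $I$, choose a maximal clique $C$ with $N(I)\subsetneq C\subseteq N(I)\cup I$, and order the *layer* $C\cap I$. The parents in $B$ of a node of the layer are $N(I)$ and the earlier nodes of the layer. Then process the components of $I\setminus C$, which are again parts. Every run starting from $B$ yields a perfect orientation.

Conversely, fix a perfect orientation, and suppose that all edges between $N(I)$ and $I$ point into $I$. Let $u$ be a source of $I$. Shortest paths in $I$ from $u$ are directed. A node of $N(I)$ that is a parent of a node of $I$ is also a parent of that node's parents in $I$. Hence $N(I)\subseteq\mathrm{pa}(u)$.

Enlarge $N(I)\cup\{u\}$ to a clique $C$ that is maximal among cliques closed under parents within $N(I)\cup I$. Suppose some further node is adjacent to all of $C$, and take the earliest one in a topological order. It lies in $I$, and its parents include $C$. Any other parent would be an earlier such node, so there is none. The node could then be added to $C$, a contradiction. Thus $C$ is a maximal clique, and all edges between $C$ and $I\setminus C$ leave $C$. By induction, every perfect orientation comes from a run.

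*Step 4: few orders suffice.* Call an order of a layer *standard* if it is obtained from a fixed order by moving one node to the end, or by moving the members of one set $\mathrm{Pa}(s)$ to the front. There are at most $2n$ such orders. We claim that if $\sigma_M(T)=T$, then $\sigma_{M'}(T)=T$ for a completion $M'$ generated with standard orders. Let $H=h_M(T)$. Reordering a layer changes only the edges within it.

- Suppose a bucket is disjoint from $H$. In each layer meeting $T$, the last node of $T$ has an invisible edge into some $s\in H$. By Lemma 4(b), $N(I)$ and the nodes of $T$ in the layer belong to $\mathrm{Pa}(s)$. Put $\mathrm{Pa}(s)$ first. Then all nodes of $T$ in the layer have invisible edges into $s$.
- Suppose $|K|\ge2$ and the bucket meets $H$. As in Step 2, its nodes in $T$ lie in $H$. In each layer meeting $H$, put at the end the node of $H$ that is last under $M$. Every node of $H\setminus K$ still has a child in $H$.
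- Suppose $K=\{v\}$ and the bucket $B$ contains $v$. Start a new run with a maximal clique containing the clique $T\cap B$, with $v$ last. Lemma 4(a) applies.

Give all other layers any standard order. This proves the claim, so the sum in Step 1 may be restricted to runs with standard orders.

*Step 5: recursion.* Compute, for the parts in order of increasing size,

$$U(I)=\sum_{C,\ \text{standard order}}\ \ \prod_{t\in C\cap I}\mathrm{span}(\mathbf 1,w_t)\prod_{I'\text{ component of }I\setminus C}U(I').$$

Step 2 supplies each $w_t$. By distributivity, $U=\prod_BU(B)$. There are polynomially many operations. ∎

### 5.4 BEYOND DIFFERENTIABLE FORMULAS

Without differentiability, the exponents may depend on the two diagrams being compared. For designs closed under subsets, this leads to an exact criterion for all queries.

**Theorem 4.** *Let $\mathcal Z$ be closed under subsets. Then $P_x(y)$ is identifiable if and only if both of the following hold.*

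*(i) For every singleton anchor $K$ and every $T\in\mathcal T(K)$, we have $T\setminus D\in\mathcal Z$.*

*(ii) For every larger anchor $K$ and all $G_1,G_2\in[\mathcal P]$, the equations of (2) indexed by $\mathcal T_{G_1}(K)\cup\mathcal T_{G_2}(K)$ have a solution.*

*Proof.* **(if)** Let $\Delta$ be the family of targets disjoint from $D$. Give the experiment $Z\in\Delta$ the weight $\sum_{Z'\in\Delta,\,Z'\supseteq Z}(-1)^{|Z'\setminus Z|}$, and all other experiments weight zero. For a singleton anchor and $N=T\setminus D$, the left side of (2) is

$$\sum_{Z'\in\Delta}\ \sum_{Z\subseteq Z'\setminus N}(-1)^{|Z'\setminus Z|}=\sum_{Z'\subseteq N}(-1)^{|Z'|}=\mathbf 1(N=\emptyset),$$

since all subsets of $N$ lie in $\Delta$ by (i). So the singleton systems are solvable.

Take two models with equal data, for closed extensions $G_1,G_2$. For larger anchors, the proof of Theorem 2 uses only the equations indexed by $\mathcal T_G(K)$. By (ii), one expression is correct in both models, so they agree on the query.

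**(only if)** Suppose that (i) fails for $K=\{v\}$ and $N=T\setminus D$. Apply the choice of route in Section 5.2 to $N\cup\{v\}$. Together with Proposition 1(c), it gives a diagram that contains the route and a bow from every node of $N$ into $v$. The function

$$f(A)=\varepsilon\,\mathbf 1(v\in A)\prod_{t\in N}\big(1-\mathbf 1(t\in A)\big)$$

then has the form required by Lemma 2. It vanishes on $\mathcal A$, because no target contains $N$, while $f(D)=\varepsilon$. The models for $f$ and for $0$ have equal data and different effects.

Suppose that (ii) fails. We may enlarge $G_1,G_2$ to closed extensions, which contain the route. By linear algebra, some combination $f$ of the indicators $\mathbf 1(T\subseteq\cdot)$, for $T\in\mathcal T_{G_1}(K)\cup\mathcal T_{G_2}(K)$, vanishes on $\mathcal A$ but not at $D$. Scale it down and write $f=f_1-f_2$, with $f_i$ using only $\mathcal T_{G_i}(K)$. Lemma 2 again gives two models with equal data and different effects. ∎

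The next result shows that, unless P = NP, no polynomial-time criterion can dispense with differentiability for arbitrary designs.

**Theorem 5.** *Deciding identifiability from $(\mathcal P,\mathcal Z)$ is coNP-hard, even for joint effects and with $\emptyset\in\mathcal Z$.*

*Proof.* Take a CNF formula with $k\ge2$ variables. For variable $i$, create a star of circle edges with centre $y_i$ and three leaves: its two literals and an extra node $z_i$. Add nodes $w,s$, with $w\,\circ\!\!\to a$ and $s\leftrightarrow a$ for every star node $a$.

*This graph is a PAG.* Its completions are ancestral. They are maximal, because the interior of an inducing path could only be a single star node, which ancestrality excludes. They have the same unshielded colliders.

A discriminating path in a completion has the form leaf, centre, $b$, leaf, with $b\in\{w,s\}$. On it $s$ is always a collider and $w$ never is. MAGs with the same adjacencies, unshielded colliders and colliders on shared discriminating paths are Markov equivalent (Spirtes and Richardson, 1996). So all completions are equivalent.

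Each star edge occurs in both directions, and each displayed arrowhead belongs to an unshielded collider. Finally, let $a$ be the source of its star. No edge is into $w$, and $a$ has no other parent. Changing $w\to a$ to $w\leftrightarrow a$ therefore gives an equivalent MAG (Zhang and Spirtes, 2005, Lemma 1), so the marks at $w$ are circles.

*The instance.* Let $Y=\{s,y_1,\dots,y_k\}$ and $X=V\setminus Y$. Let $\mathcal A$ consist of $V$, the sets $Y\cup\{z_i\}$, and the sets $Y\cup C$ for the clauses $C$.

*Unsatisfiable formulas.* Take models for extensions of two completions. Let $L$ be the set of leaves that are parents of their centre in at least one of the two. It contains at most two leaves per star. Either some $z_i$ is not in $L$, or $L$ contains at most one literal per variable and so misses some clause. In both cases some $A\in\mathcal A\setminus\{V\}$ is disjoint from $L$. Then $Q[Y]=\sum_{A\setminus Y}Q[A]$ in both models. Hence the query is identifiable.

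*Satisfiable formulas.* Let $L_1$ be the literals of a satisfying assignment and $L_2=\{z_1,\dots,z_k\}$. Let $M_j$ be the completion whose star sources are $L_j$. Every set between $Y$ and $Y\cup L_j$ lies in $\mathcal T_{M_j}(Y)$. Lemma 2, with the edgeless route on $Y$, thus realizes any small function of $A\cap L_j$ on the sets $A\supseteq Y$. Take

$$f_1(A)=\varepsilon\,\mathbf 1(A\cap L_1\ne\emptyset),\qquad f_2(A)=\varepsilon\,\mathbf 1(|A\cap L_2|\ne1).$$

Both equal $\varepsilon$ on $V$ and on the clause sets, and both vanish on the sets $Y\cup\{z_i\}$. They differ at $Y$, so the query is not identifiable. ∎

### 5.5 ILLUSTRATIVE EXAMPLES

Return to the star of the introduction. The only anchor is $\{Y\}$, and its rooted sets are $\{Y\}$ and the three sets $\{Y,X_i\}$. Let $c_0$ be the weight of the observations, and $c_i$ that of the experiment leaving $X_i$ free. System (2) reads

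$$c_0+c_1+c_2+c_3=1,\qquad c_0+c_i=0\quad(i=1,2,3).$$

Its solution $c_0=-\tfrac12$, $c_i=\tfrac12$ gives the exponents of (1).

If the observations are withheld, the system has no solution, so no differentiable formula exists. However, at most one $X_i$ is a parent of $Y$. At least two of $P_{x_1,x_2}(y)$, $P_{x_1,x_3}(y)$ and $P_{x_2,x_3}(y)$ therefore equal the effect, and their median identifies it. The two notions of Definition 4 are thus distinct.

Regularity cannot be omitted from Theorem 1. Consider $X\,\circ\!\!-\!\!\circ\,W\,\circ\!\!-\!\!\circ\,Y$ with targets $\emptyset$, $\{X,Y\}$ and $\{X,W\}$. For the anchor $\{W\}$, the sets $\{X,W\}$ and $\{W,Y\}$ require the observational weight to be both $0$ and $1$. Nevertheless,

$$P_x(y)=P(y)+\sum_w\big(P_{x,y}(w)-P(w)\big)P_{x,w}(y).$$

When the source of the completion is $X$, this reduces to $\sum_wP_x(w)P(y\mid w)$. When it is $W$, each difference vanishes. When it is $Y$, the last factor is constant in $w$, so the sum vanishes.

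### 5.6 COMPARISON TO STATE OF THE ART

With $\mathcal Z=\{\emptyset\}$, Corollary 1 shows that gIDP identifies every effect that is identifiable from a PAG and observational data. It therefore subsumes the algorithm of Jaber et al. (2018) and matches the complete algorithm of Jaber et al. (2019), whose completeness we have not used. The region decomposition of the latter multiplies and divides factors of one distribution, and is the closest precursor of Step 2 of gIDP. Equation (1) is an effect that no algorithm can obtain from any one of its four inputs.

Jaber et al. (2022), Chen and Mooij (2026) and Park and Lee (2026) extend the observational theory in directions that we do not treat. Chen and Mooij allow experimental information to enter through the PAG, but still identify from one input distribution.

The algorithms of Bareinboim and Pearl (2012), Lee et al. (2019) and Kivva et al. (2022) accept several experiments but need the diagram. Hyttinen et al. (2015) combine constraint solving with do-calculus search when the diagram is unknown. Tikka (2026) gives a sufficient test for a derived formula to remain valid in other diagrams. To our knowledge, Theorems 1 and 4 are the first necessary and sufficient criteria for identification from a PAG and several experimental distributions.

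## 6 CONCLUSION

We extended identification under Markov equivalence from one observational distribution to a list of experiments. The possible hedges of the class define linear systems that can be solved in polynomial time, and their solutions give explicit formulas. On regular instances, these systems characterize the existence of a differentiable formula. They characterize z-identifiability without qualification. Two problems remain open: a complete criterion for marginal effects on irregular instances, and an exact characterization for arbitrary designs without differentiability, where the decision problem is coNP-hard.
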